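# Generalized mean shift with arbitrary kernel profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean shift algorithm seeks the modes of a kernel density estimate, and its formulation as a bound optimization extends it to any distance. Razakarivony and Barrau proved that this generalized algorithm converges for every distance when the kernel profile is triangular, and left the other profiles open. In this paper we determine exactly which profiles have such a guarantee. All the usual smooth profiles lose it, already for a norm on $\mathbb R^3$. The failure also occurs with standard ingredients: we build three distributions in the plane for which Gaussian mean shift in the Wasserstein space diverges from every data point, and from a dense open set of initializations. In the other direction, for every distance and every profile, convergence holds for almost every choice of masses and bandwidths of the samples, provided the limiting minimization problems have unique solutions.

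## 1 Introduction

Mean shift [10] is an iterative method which climbs towards a local maximum of a kernel density estimate. In its general form, the function to be maximized is

$$f(x)=\sum_{i=1}^N w_i\,k\Big(\frac{d(x,x_i)}{h_i}\Big),\tag{1}$$

where the $x_i$ are the data points, $w_i>0$ and $h_i>0$ are their masses and bandwidths, and the *profile* $k$ is convex and non-increasing. The classical algorithm takes for $d$ the squared Euclidean distance. Other choices give median shift [17], or algorithms which cluster probability distributions using a Wasserstein distance [16].

A cluster is a set of initializations leading to the same limit, so the method relies on the convergence of its iterates $\hat x_n$. In the Euclidean case, the argument of [6] was shown to be flawed in [12]. Convergence has since been proved for the triangular profile [11], for analytic kernels such as the Gaussian [18], and for smooth subanalytic kernels [19].

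For a general distance, Razakarivony and Barrau [16] showed that the triangular profile always gives a stationary sequence. Their table of known results leaves convergence open for the exponential and the other smooth profiles, and their conclusion asks for extensions to other profiles and to sample-dependent bandwidths. The closest later result we know is that of Aktaş and Kroer [3] on convex maximization by successive linearization. Like [18, 19], it rests on a Łojasiewicz-type inequality, which a general distance need not satisfy.

This paper makes three contributions:

1. We characterize the profiles for which generalized mean shift converges whatever the distance. They are the piecewise affine ones or, if ties in the limit are excluded, those which are strictly convex on no interval (Theorem 1).
2. We show that generic masses and bandwidths restore convergence for every distance and every profile, again excluding ties in the limit. For profiles such as the exponential one, the weights then converge geometrically (Theorem 2).
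3. We show that Gaussian mean shift can diverge for the quadratic Wasserstein distance in the plane, with three data points and a unique barycenter at each step (Theorem 3).

Section 2 recalls the algorithm and situates these results. Section 3 proves the first two and gives an application to median shift. Section 4 constructs the Wasserstein example.

## 2 An overview of the generalized mean shift theory

### 2.1 The generalized mean shift algorithm

**Bibliographic remark 1.** The algorithm and its ascent property come from [9] and [16]. This subsection only restates them, with masses and bandwidths added.

Let $X$ be a metric space. Following [16], the word *distance* is used loosely: it means a function $d\ge0$ such that each $d(\cdot,x_i)$ is continuous with compact sublevel sets. A *profile* is a non-constant, convex, non-increasing function $k:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with finite right derivative at $0$. We write $g=-k'_+$. With coordinates denoted by superscripts, set

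$$u(x)=\big(d(x,x_i)\big)_{i\le N},\qquad F(u)=\sum_i w_ik(u^i/h_i),\qquad \alpha(u)^i=\frac{w_i}{h_i}\,g(u^i/h_i).$$

Thus $f=F\circ u$. A *run* is a sequence satisfying

$$\hat x_{n+1}\in\operatorname*{argmin}_{x\in X}\ \alpha_n\cdot u(x),\qquad u_n=u(\hat x_n),\quad \alpha_n=\alpha(u_n),\quad\alpha_0\neq0.\tag{2}$$

We call $\alpha_n$ the *weights*.

Let $A(u)=-\partial F(u)$ be the opposite of the subdifferential of $F$ on $\mathbb R^N_{\ge0}$. It is a product of intervals, its smallest element is $\alpha(u)$, and its graph is closed. By convexity, $D(v,u)=F(v)-F(u)+\alpha(u)\cdot(v-u)$ is non-negative. We have

$$f(\hat x_{n+1})-f(\hat x_n)=D(u_{n+1},u_n)+\alpha_n\cdot(u_n-u_{n+1}).\tag{3}$$

Both terms on the right are non-negative and $f$ is bounded. Hence $f(\hat x_n)$ increases to a limit, and both terms tend to $0$.

Since $\alpha(u)=0$ exactly when $F(u)=\inf F$, the weights never vanish. Every $\hat x_n$ with $n\ge1$ therefore satisfies $d(\hat x_n,x_i)\le d(x_1,x_i)$ for some $i$. After one step, all runs lie in one compact set.

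### 2.2 Limit points of a run

A run may fail to converge merely because it hesitates between two minimizers which are tied in the limit. The following definition excludes this.

**Definition 1 (Regular runs).** A run is *regular* if, for each limit point $\alpha$ of $(\alpha_n)$, the function $\alpha\cdot u(x)$ has exactly one minimizer.

All runs are regular when weighted barycenters are unique, for example when $d$ is the square of a strictly convex norm. We call $x$ *critical* if it minimizes $\alpha\cdot u$ for some $\alpha\in A(u(x))$. In a smooth setting this implies $\nabla f(x)=0$.

**Lemma 1.** *Let $\mathcal L$ be the set of limit points of a run.*

1. *The function $f$ is constant on $\mathcal L$. Each $x\in\mathcal L$ minimizes $\alpha\cdot u$ for some limit point $\alpha\in A(u(x))$ of the weights, and so is critical.*
2. *If the run is regular, $\mathcal L$ is compact and connected.*
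3. *If the run takes finitely many values, its weights are eventually constant.*

*Proof.* Take a subsequence along which $(\hat x_n,\alpha_n,\hat x_{n+1})\to(x,\alpha,x')$. Then $\alpha\in A(u(x))$, and $x'$ minimizes $\alpha\cdot u$. So does $x$, since the last term of (3) tends to $0$. Together with the convergence of $f(\hat x_n)$, this proves 1.

For a regular run we get $x=x'$. The steps therefore tend to $0$, and a sequence with this property in a compact space has a connected limit set. This proves 2.

In case 3, $f(\hat x_n)$ is eventually constant, so $D(u_{n+1},u_n)=0$. This gives $\alpha_n\in A(u_{n+1})$, hence $\alpha_{n+1}\le\alpha_n$ in each coordinate. A monotone sequence with finitely many values is eventually constant. ∎

### 2.3 Convergence of generalized mean shift algorithms

Three levels of guarantee are distinguished in [16]: growth of $f(\hat x_n)$, convergence of $\hat x_n$ to a critical point, and convergence to a local maximum. The first always holds by (3). The table describes the second, with the entries proved here in bold.

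| $d$ \ $g$ | flat | exponential | general |
|---|---|---|---|
| Squared Euclidean | yes [11] | yes [18] | yes if smooth and subanalytic [19] |
| $L_1$, Wasserstein on histograms | yes [16] | **yes** | **yes** |
| General norm | yes [16] | **no** | **no if $k$ is strictly convex on some interval** |
| Squared Wasserstein in the plane | yes [16] | **no** | **no in general** |
| General, generic $(w,h)$, regular runs | yes [16] | **yes** | **yes** |

## 3 Mean shift with arbitrary profile

### 3.1 Main result

**Theorem 1.** *Let $k$ be a profile.*

*(a) Suppose $g$ takes finitely many values on each bounded interval. Then, for every distance and data set, every run in which $\hat x_{n+1}$ depends only on $\alpha_n$ is stationary. For any other profile, there are a distance on $\mathbb R$, two data points and a run which does not converge.*

*(b) Suppose $k$ is strictly convex on no interval. Then, for every distance and data set, every regular run converges. For any other profile, there are a norm on $\mathbb R^3$, six data points and a regular run for $d(x,y)=\|x-y\|$ which does not converge.*

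*In both counterexamples $w_i=h_i=1$, and the minimizer in (2) is unique at every step.*

The distance in counterexample (a) is a general function, as allowed in [16], and not a metric. We prove the four assertions in order.

**Proof of (a).** Under the hypothesis, $\alpha_n$ takes finitely many values, and hence so does $\hat x_n$. Lemma 1 concludes.

Otherwise there is a bounded, strictly monotone sequence $(a_n)$ such that the $g(a_n)$ are positive and distinct. Choose $b_0=b_1>0$ with $g(2b_0)>0$, and define

$$\rho_n=\frac{g(a_n)}{g(b_n)},\qquad b_{n+1}=b_n-\frac{\rho_{n-1}+\rho_n}{2}\,(a_{n+1}-a_n)\quad(n\ge1).$$

By dropping the first terms of $(a_n)$ beforehand, we may assume that its total variation is less than $b_0g(2b_0)/g(0)$. Then $b_n$ stays in $[0,2b_0]$. Both $b_n$ and $\rho_n$ move in the direction opposite to $a_n$, and $\rho_n$ does so strictly. With $u_n=(a_n,b_n)$,

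$$\alpha(u_n)\cdot(u_{j+1}-u_j)=g(b_n)\Big(\rho_n-\frac{\rho_{j-1}+\rho_j}{2}\Big)(a_{j+1}-a_j).$$

This is negative for $1\le j\le n$ and positive for $j>n$. So $u_{n+1}$ is the only minimizer of $\alpha(u_n)\cdot u$ on the closure of $\{u_m:m\ge1\}$.

Let $y_n=(-1)^n(1-1/n)$ and $Y=\{y_n:n\ge1\}\cup\{\pm1\}$. Set $u(y_n)=u_n$ and $u(\pm1)=\lim u_n$. Extend $u$ affinely to the gaps of $Y$, and by a constant outside $[-1,1]$. Finally add $\operatorname{dist}(\cdot,Y)$ to both coordinates. These two coordinates define $d(\cdot,x_1)$ and $d(\cdot,x_2)$, and $(y_n)$ is the required run. ∎

**Proof of convergence in (b).** Suppose $\mathcal L$ is not a point. By Lemma 1 it is a continuum, by which we mean a compact connected set with more than one point. Every neighborhood of a point of a continuum contains a subcontinuum [15, Cor. 5.5].

By hypothesis, the open intervals on which $k(\cdot/h_i)$ is affine have a dense union. If $u^i$ is not constant on a continuum, it therefore maps some subcontinuum into one such interval. Doing this for $i=1,\dots,N$ gives a continuum $\mathcal L'\subset\mathcal L$ on which each $u^i$ is either constant or confined to such an interval.

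Take $x\ne x'$ in $\mathcal L'$, and let $\alpha$ be given by Lemma 1 at $x$. Then

$$0=f(x')-f(x)=-\alpha\cdot\big(u(x')-u(x)\big).$$

So $x'$ is a second minimizer of $\alpha\cdot u$, contrary to regularity. ∎

For the counterexample, let $t>0$ be a continuity point of $g$ in an open interval on which $k$ is strictly convex. Take $r>0$ so small that $J=[t-10r,t+10r]$ lies in this interval and $\max_Jg\le2\min_Jg$. We first build the distance vectors, for $F(u)=k(u^1)+k(u^2)+k(u^3)$.

**Proposition 1.** *There is a non-convergent sequence $(u_n)_{n\ge0}$ in $J^3$, with closure $U$ and weights $\alpha_n=\alpha(u_n)$, such that $u_{n+1}$ is the only minimizer of $\alpha_n\cdot u$ on $U$. For each limit point $\alpha$ of $(\alpha_n)$, the function $\alpha\cdot u$ also has a single minimizer on $U$.*

*Proof.* Write $\Delta_n=u_{n+1}-u_n$ and $\bar\alpha_n=(\alpha_{n-1}+\alpha_n)/2$. All our steps will satisfy

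$$\bar\alpha_n\cdot\Delta_n=0.\tag{4}$$

A step of *type* $(i,l)$ increases coordinate $i$, decreases coordinate $l$ and fixes the third. We may prescribe either of its two increments. Equation (4) then determines the other, and their sizes are within a factor $2$ of each other.

*Construction.* Start from $u_0=(t-r,t,t)$, with the auxiliary point $u_{-1}=(t-2r,t,t+r)$. The steps are grouped in finite phases $j=1,2,\dots$, whose types repeat the cycle

$$(1,3),\ (2,3),\ (2,1),\ (3,1),\ (2,1),\ (2,3).$$

Phases of type $(1,3)$ and $(3,1)$ are *long*: they bring $u^1$ to $t+r$ and to $t-r$ respectively. The sequence therefore does not converge. The other phases are *short*: a short phase $j$ raises $u^2$ by $\lambda_j=2^{-j}r/10$. Phase $j$ is cut into steps of sup norm at most $\delta_j\le r$, where $\delta_j$ is chosen below.

Over two consecutive phases every coordinate is monotone, and one coordinate moves at every step. As $g$ is strictly decreasing on $J$, we get $(\alpha_{n-1}-\alpha_n)\cdot\Delta_n>0$. By (4) this gives $\alpha_n\cdot\Delta_n<0$, and convexity yields

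$$0<F(u_{n+1})-F(u_n)\le(\bar\alpha_n-\alpha_{n+1})\cdot\Delta_n .$$

The weights are bounded, and monotone within a phase. Summing, we find that $F$ increases by at most $C\delta_j$ during phase $j$, where $C$ depends only on $g(0)$.

Since $D(v,u)\ge F(u)+F(v)-2F(\frac{u+v}2)$, strict convexity and compactness give

$$\eta_j=\inf\{D(v,u):u,v\in J^3,\ |v-u|_\infty\ge\lambda_{j+2}\}>0.$$

Choose the $\delta_j$ so that $C\sum_{j'\ge j}\delta_{j'}\le\min(\eta_j/2,\ r\min_Jg)$ for all $j$. We have $|u^1_n-u^1_0|\le2r$ and $|u^2_n-t|\le r/10$. The bound on the increase of $F$ then gives $|u_n^3-t|\le6r$. By induction, the construction stays in $J^3$.

*Minimality of $u_{n+1}$.* We show that $\alpha_n\cdot(u_m-u_{n+1})>0$ for $m\ne n+1$. Note first that

$$\alpha_n\cdot(u_m-u_{n+1})>\alpha_n\cdot(u_m-u_n)=D(u_m,u_n)-\big(F(u_m)-F(u_n)\big).\tag{5}$$

Let $\Delta_n$ belong to phase $j$. There are three cases.

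- If $m\le n$, the right side of (5) is non-negative.
- If $m>n+1$ and $\Delta_{m-1}$ belongs to phase $j$ or $j+1$, then (4) gives
$$\alpha_n\cdot(u_m-u_{n+1})=\sum_{p=n+1}^{m-1}\Big[(\alpha_n-\alpha_{p-1})\cdot\Delta_p+\tfrac12(\alpha_{p-1}-\alpha_p)\cdot\Delta_p\Big].$$
In each bracket the first term is non-negative by monotonicity, and the second is positive.
- Otherwise, the path from $u_n$ to $u_m$ either contains a whole short phase of index $j+1$ or $j+2$, or consists of a long phase and parts of its two short neighbors. In the first case $u^2$ changes by at least $\lambda_{j+2}$. In the second, $u^1$ changes by at least $r$. So the right side of (5) is at least $\eta_j/2$. This bound passes to the limit points of $(u_m)$.

*Limit weights.* A limit point $\alpha$ belongs to $A(u_*)$ for a limit point $u_*$ of $(u_n)$, and $F(u_*)=\max_UF$. For any other $v\in U$, strict convexity gives $\alpha\cdot(v-u_*)>F(u_*)-F(v)\ge0$. ∎

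**Proof of divergence in (b).** Let $\ell_1,\ell_2,\ell_3\in\mathbb R^2$ have length $1/2$ and sum $0$. Every $u\in\mathbb R^3$ can be written uniquely as $u^i=t+s+\ell_i\cdot y$, with $(y,s)\in\mathbb R^2\times\mathbb R$. Let $(y_n,s_n)$ correspond to $u_n$, and let $\mathcal C$ correspond to the convex hull of $U$. We have

$$\alpha\cdot u=\Big(\sum_i\alpha^i\Big)(t+s+p\cdot y),\qquad p=\frac{\sum_i\alpha^i\ell_i}{\sum_i\alpha^i}.$$

Fix a small $\eta>0$. As $g$ is continuous at $t$, taking $r$ small ensures $|p|\le\eta/2$ for all the $\alpha_n$ and their limit points. Define the convex functions

$$\varphi(x)=\min_{(y,s)\in\mathcal C}\big(s+\eta|x-y|\big),\qquad\psi_i(x)=t+\ell_i\cdot x+\varphi(x).$$

Observe that $s+\eta|x-y|+p\cdot x\ge s+p\cdot y+\frac\eta2|x-y|$. By Proposition 1, the function $\sum_i\alpha^i\psi_i$ thus has a single minimizer for each of these weights. For $\alpha=\alpha_n$ this minimizer is $y_{n+1}$, and $\psi_i(y_{n+1})=u^i_{n+1}$.

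*The norm.* Let $e_i^\pm=(\ell_i,\pm\sqrt3/2)$, and take the six data points $x_i^\pm=-te_i^\pm$. Let $B$ be a disc of radius $O(r)$ around $0$, whose interior contains the projection of $\mathcal C$. Each affine function supporting $\psi_i$ at a point of $B$ can be written as $x\mapsto\xi\cdot((x,0)-x_i^\pm)$, with one vector $\xi=e_i^\pm+O(\eta+r)$ for each sign. Define $\|z\|=\sup|\xi\cdot z|$, the supremum being over all these vectors.

The unit vectors $e_i^\pm$ span $\mathbb R^3$, and their mutual inner products are at most $7/8$ in absolute value. So for small $\eta$ and $r$, this is a norm, it is even in the third coordinate, and

$$\|(x,0)-x_i^\pm\|=\psi_i(x)\qquad(x\in B).$$

*The run.* For the weights above, consider $\sum_i\alpha^i(\|z-x_i^+\|+\|z-x_i^-\|)$. This function is convex and even in the third coordinate. Its restriction to the horizontal plane has a single minimizer $(y,0)$, where $y$ minimizes $\sum_i\alpha^i\psi_i$. Hence $(y,0)$ is a global minimizer.

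If there were another one, there would be a vertical segment of minimizers centered at $(y,0)$. Each convex term would be affine on this segment. Project the segment from $x_1^+$ onto the horizontal plane. By homogeneity of the norm, $\psi_1$, and hence $\varphi$, would be affine on a non-trivial segment having $y$ in its relative interior. This contradicts the uniqueness of $y$.

So $((y_n,0))_{n\ge1}$ is a regular run with unique minimizers, and it does not converge. Theorem 1 is proved. ∎

### 3.2 Sample-dependent masses and bandwidths

**Theorem 2.** *Fix any distance, data set and profile.*

*(a) For Lebesgue-almost every $(w,h)\in\mathbb R_{>0}^{2N}$, every regular run converges to a critical point.*

*(b) Suppose $g$ is positive and locally Lipschitz on $\mathbb R_{\ge0}$, and fix any $h$. For almost every $w$, the sequences $u_n$ and $\alpha_n$ of every run converge geometrically, and only finitely many limits occur. If the run is regular, $\hat x_n$ converges.*

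**Bibliographic remark 2.** The proof uses Minty's Lipschitz parametrization of monotone graphs [14]. Drusvyatskiy and Lewis [7] used it to study critical points under generic linear perturbations.

We need three standard facts.

- Let $\pi$ be the projection onto a closed convex set. A point $u$ of this set minimizes $\alpha\cdot u$ over it exactly when $(u,\alpha)=(\pi(y),\pi(y)-y)$ for $y=u-\alpha$. Both components are $1$-Lipschitz in $y$.
- Extend $k$ to negative arguments with slope $-g(0)$. The pairs $(t,\gamma)$ with $\gamma\in-\partial k(t)$ are Lipschitz functions of the parameter $t-\gamma\in\mathbb R$.
- Let $\Theta$ be a locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$. For almost every value, $\Theta$ has an invertible derivative at every preimage, so the preimages are isolated. This follows from Rademacher's theorem and the area formula [8, Ch. 3].

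*Proof of (a).* Let $x$ be a limit point of a regular run, let $\alpha$ be given by Lemma 1, and write $u=u(x)$. Set

$$Z=\{i:u^i=0\},\qquad I=\{i:u^i>0,\ \alpha^i>0\}.$$

The subvector $u^I$ minimizes $\alpha^I\cdot v$ over the closed convex hull of $\{u^I(x'):u^Z(x')=0\}$. Given $Z$ and $I$, this set does not depend on $(w,h)$.

For $i\in I$, the positive numbers $t_i=u^i/h_i$ and $\gamma_i=h_i\alpha^i/w_i$ satisfy $\gamma_i\in-\partial k(t_i)$, and

$$h_i=\frac{u^i}{t_i},\qquad w_i=\frac{\alpha^iu^i}{\gamma_it_i}.$$

By the first two facts, these formulas express $(w_i,h_i)_{i\in I}$ as a locally Lipschitz function of the $2|I|$ parameters $u^i-\alpha^i$ and $t_i-\gamma_i$. By the third, for almost every $(w,h)$ only countably many triples $(Z,I,u^I)$ can occur.

A point $x'\in\mathcal L$ with the same triple as $x$ satisfies $\alpha\cdot u(x')=\alpha\cdot u(x)$, so $x'=x$ by regularity. Thus $\mathcal L$ is countable and connected, hence a point. ∎

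*Proof of (b).* Let $\pi$ project onto the closed convex hull of $u(X)$. For $(u,\alpha)=(\pi(y),\pi(y)-y)$, set $\Theta(y)^i=h_i\alpha^i/g(u^i/h_i)$. This map is locally Lipschitz on $\mathbb R^N$. Take $w$ as in the third fact. Then $\Theta^{-1}(w)$ is closed and discrete, so it meets each bounded set in finitely many points.

The points $y_n=u_{n+1}-\alpha_n$ lie in a bounded set independent of the run, and $\Theta(y_n)^i=w_i\alpha_n^i/\alpha_{n+1}^i$. On an interval where $g$ is $\Lambda$-Lipschitz,

$$k(b)-k(a)+g(a)(b-a)=\int_a^b\big(g(a)-g(s)\big)ds\ge\frac{(g(a)-g(b))^2}{2\Lambda}.$$

Let $e_n=\lim_mf(\hat x_m)-f(\hat x_n)$. By (3),

$$|\Theta(y_n)-w|^2\le C|\alpha_{n+1}-\alpha_n|^2\le C'(e_n-e_{n+1}).\tag{6}$$

So $(y_n)$ has finitely many limit points, all in $\Theta^{-1}(w)$. Since $\alpha_{n+1}-\alpha_n\to0$, the weights converge to some $\alpha_*$.

Suppose $u\neq u'$ are two limit points of $(u_n)$. Every $v\in[u,u']$ minimizes $\alpha_*\cdot v$, and satisfies $\alpha(v)=\alpha_*$ because $g$ is monotone. Then $\Theta^{-1}(w)$ contains a segment, which is impossible. So $u_n\to u_*$ and $y_n\to y_*$.

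The derivative of $\Theta$ at $y_*$ is invertible. Hence (6) gives $|y_n-y_*|^2\le C''(e_n-e_{n+1})$ for large $n$. On the other hand, convexity of $F$ and minimality of $u_{n+1}$ give

$$e_{n+1}\le\alpha_*\cdot(u_{n+1}-u_*)\le(\alpha_*-\alpha_n)\cdot(u_{n+1}-u_*)\le|y_n-y_*|^2.$$

Therefore $e_{n+1}\le\frac{C''}{1+C''}e_n$ for large $n$, and $y_n$ converges geometrically. The last assertion follows from Lemma 1. ∎

### 3.3 Application: Median shift and Wasserstein median shift

The two algorithms studied in [16] need no perturbation, whatever the profile. This is a variant of the finite termination of successive linearization on polyhedra [13].

**Proposition 2.** *Let $d$ be the $L_1$ distance, or an optimal transport cost between histograms on a fixed finite set of bins. For all profiles, masses and bandwidths, every run in which $\hat x_{n+1}$ depends only on the set of minimizers in (2) is stationary.*

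*Proof.* In both cases the functions $d(\cdot,x_i)$ are affine on the cells of a common finite polyhedral subdivision of $X$. Each set of minimizers is a union of faces of this subdivision, so there are finitely many such sets. The run takes finitely many values, and Lemma 1 concludes. ∎

## 4 Divergence of Wasserstein mean shift

We now replace histograms by probability measures on $\mathbb R^2$ with finite second moment. We take $d=W_2^2$, $k(u)=e^{-u}$ and $w_i=h_i=1$; any other common bandwidth is obtained by a dilation. Each step of (2) then computes a Wasserstein barycenter with Gaussian weights.

**Theorem 3.** *There are three compactly supported probability measures $\mu_1,\mu_2,\mu_3$ on $\mathbb R^2$, having a unique barycenter for all positive weights, with the following properties.*

1. *The runs started at $\mu_1$, $\mu_2$ and $\mu_3$ do not converge, even weakly.*
2. *For every measure $\nu$, the same holds for the run started at the translate of $\nu$ by $v$, for all $v\in\mathbb R^2$ outside a compact smooth arc. The divergent initializations form a dense open set.*

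*In each of these runs, the limit points of the normalized weights fill an arc.*

Neither the dimension nor the number of measures can be lowered. On the line, barycenters are averages of quantile functions, so after one step the algorithm is a Euclidean Gaussian mean shift, which converges [18]. With two measures, the update of the normalized weights is a non-decreasing map of an interval, so these weights converge.

We first describe a family of datasets whose barycenter cost is explicit (Section 4.1). We then build a potential on the simplex of weights whose descent orbits wind around an arc (Section 4.2), and realize it within the family (Section 4.3).

### 4.1 Datasets

In this section coordinates are denoted by subscripts. For $\alpha\in\mathbb R^3_{>0}$, write

$$S=\sum_i\alpha_i,\qquad a=\alpha/S,\qquad\beta_i=1/\alpha_i,\qquad\Lambda(\beta)=\beta_1\beta_2\beta_3S^2.$$

The point $a$ lies in the open simplex $\Pi$, whose center is denoted by $c$. Functions on $\Pi$ are identified with functions of $\beta$ which are homogeneous of degree $0$. Define

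$$V(a)=\min_\nu\sum_ia_iW_2^2(\nu,\mu_i),\qquad H(\beta)=\Lambda(\beta)V(a).$$

Glue optimal couplings between $Y\sim\nu$ and $Y_i\sim\mu_i$, and use

$$\sum_ia_i|Y-Y_i|^2=\Big|Y-\sum_ia_iY_i\Big|^2+\sum_{i<l}a_ia_l|Y_i-Y_l|^2.$$

This gives the multi-marginal formula of [2]:

$$H(\beta)=\min_{Y_i\sim\mu_i}\mathbb E\big[\beta_1|Y_2-Y_3|^2+\beta_2|Y_3-Y_1|^2+\beta_3|Y_1-Y_2|^2\big].\tag{7}$$

It also shows that a barycenter is the law of $\sum_ia_iY_i$ for an optimal coupling. The barycenter is unique if one of the $\mu_i$ has a density [2, Prop. 3.5].

Let $\rho\ge0$ be a smooth non-zero function on $\mathbb R^3_{>0}$, homogeneous of degree $-2$, which vanishes unless all ratios $\beta_i/\beta_l$ lie in $[1/5,5]$. Its *mass* is $4\tau=\iint\rho(p,q,1)\,dp\,dq$. Set

$$H_\rho(\beta)=\int_0^{\beta_1}\!\!\int_0^{\beta_2}\!\!\int_0^{\beta_3}\rho=\iint\min\Big(\frac{\beta_1}p,\frac{\beta_2}q,\beta_3\Big)\rho(p,q,1)\,dp\,dq.$$

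The second expression comes from integrating along the rays through $(p,q,1)$. Rescaling $p$ and $q$ in it moves the dependence on $\beta$ into $\rho$, so $H_\rho$ is smooth. The first expression gives

$$\partial_1\partial_2H_\rho(\beta)=\int_0^{\beta_3}\rho(\beta_1,\beta_2,z)\,dz,\qquad\partial_1\partial_2\partial_3H_\rho=\rho.\tag{8}$$

**Proposition 3.** *There are constants $\kappa_i=O(\tau)$ with the following property. For any $m_1,m_2,m_3\in\mathbb R^2$, there are measures $\mu_i$ with mean $m_i$, supported within $O(\sqrt\tau)$ of $m_i$, such that $\mu_3$ has a density and*

$$H=H_\rho+(|m_2-m_3|^2+\kappa_1)\beta_1+(|m_3-m_1|^2+\kappa_2)\beta_2+(|m_1-m_2|^2+\kappa_3)\beta_3.$$

*Proof.* Translating centered measures by the $m_i$ adds the stated terms to (7), so we may take $m_i=0$.

Choose $b_1,b_2\in\mathbb R^2$ of length $\sqrt{2\tau}$ with $b_1\cdot b_2=-\tau$. Draw $(p,q)$ with density $\rho(p,q,1)/4\tau$, and define $Z\in\mathbb R^2$ by $b_2\cdot Z=\tau/p$ and $b_1\cdot Z=\tau/q$. Then $Z$ has a density and $|Z|=O(\sqrt\tau)$. Let $\mu_1,\mu_2,\mu_3$ be the laws of $\pm b_1$, $\pm b_2$ and $\pm Z$, with an independent uniform sign.

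In any coupling,

$$\beta_1Y_2\cdot Y_3+\beta_2Y_3\cdot Y_1+\beta_3Y_1\cdot Y_2=\tau\Big(\pm\frac{\beta_1}p\pm\frac{\beta_2}q\pm\beta_3\Big),$$

where the product of the three signs is $-1$. This is at most

$$\tau\Big(\frac{\beta_1}p+\frac{\beta_2}q+\beta_3\Big)-2\tau\min\Big(\frac{\beta_1}p,\frac{\beta_2}q,\beta_3\Big).$$

The bound is attained by a coupling: given $Y_3=Z$, choose the best signs for $Y_1$ and $Y_2$, then multiply all three vectors by one independent uniform sign. Expanding the squares in (7) now gives $H_\rho$ plus a linear function with coefficients $O(\tau)$. ∎

### 4.2 A potential with winding orbits

For a smooth function $P$ on $\Pi$, let $T_P(a)$ be the point of $\Pi$ proportional to $(a_ie^{-\partial_iP(a)})_i$. It does not depend on how $P$ is extended off $\Pi$. Expanding the exponential gives

$$T_P(a)=a-\operatorname{grad}P(a)+O(|dP(a)|^2),\tag{9}$$

where the gradient is taken in the Fisher metric $\sum_ida_i^2/a_i$.

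The map $a\mapsto(\sqrt{a_i})_i$, followed by a stereographic projection, is a chart $\zeta:\Pi\to\mathbb C$ which is conformal for this metric and has $\zeta(c)=0$. Let $\mathcal R=|\zeta|\,\partial/\partial|\zeta|$ be its radial vector field.

**Proposition 4.** *For each neighborhood $\mathcal O$ of $c$, there are a compact smooth arc $K$ with $c\in K\subset\mathcal O$ and a smooth function $P$ on $\Pi$ such that:*

1. *$P$ vanishes on $K$ with all its derivatives, $dP\ne0$ outside $K$, and $\mathcal RP>0$ outside $\mathcal O$.*
2. *Let $0<\lambda\le1$. If a sequence in $\Pi\setminus K$ is eventually an orbit of $T_{\lambda P}$, and its distance to $K$ tends to $0$, then its limit set is all of $K$.*

**Bibliographic remark 3.** Smooth "Mexican hat" functions with a spiralling gradient line are classical [1], and non-convergent discrete iterations are built in [4, 5]. We need a version in which every approaching orbit winds, because the data points are prescribed initializations.

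*Proof.* Write $\zeta=r\cos(\theta+iy)$, with $\theta\in\mathbb R/2\pi\mathbb Z$ and $y>0$. These are conformal coordinates on $\mathbb C\setminus[-r,r]$, and the level curves of $y$ are ellipses centered at $0$. Let $K$ correspond to $[-r,r]$, with $r$ so small that the filled ellipse $y\le1$ lies in $\zeta(\mathcal O)$.

*Level curves.* For $j\ge1$, let $I_j=[0.6\cdot2^{-j},\,0.9\cdot2^{-j}]$ and $v_j=6\pi/|I_j|$. Let $0\le A_j\le1$ be a smooth function equal to $1$ on $I_j$ and supported in $(2^{-j-1},2^{-j})$. Let $B_j$ be smooth and $2\pi$-periodic, with $B_j'(0)=-v_j$ and $B_j'\le1/(2v_j)$. Define a coordinate $s>0$ by

$$y=s+\sum_{j\ge1}\frac{A_j(s)}{M_j}\,B_j\big(M_j(\theta-v_js)\big).$$

If the integers $M_j$ are large enough, then $\partial y/\partial s\ge1/4$. So $(\theta,s)$ are smooth coordinates outside $K$. We have $s=y$ for $y\ge1/2$, and $s\to0$ exactly when $y\to0$.

*Gradient lines.* The gradient lines of $s$ are orthogonal to its level curves. By conformality, orthogonality can be computed in the Euclidean coordinates $(\theta,y)$. For $s\in I_j$, writing $\omega=B_j'(M_j(\theta-v_js))$, we obtain

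$$\frac{d\theta}{ds}=-\frac{\omega(1-v_j\omega)}{1+\omega^2}.$$

The right side equals $v_j$ when $\omega=-v_j$. So the curves $\theta=v_js+2\pi l/M_j$, $l\in\mathbb Z$, are solutions, and any other solution is trapped between two consecutive ones. Every gradient line therefore turns by at least $4\pi$ while $s$ crosses $I_j$.

*Small steps.* We take $P=\chi(s)$, with $\chi'>0$ and $\chi(0^+)=0$. By (9), $T_{\lambda P}$ is an Euler step of size $\lambda\chi'(s)$ for the fixed vector field $-\operatorname{grad}s$, up to an error quadratic in this size. This field is smooth and does not vanish on the compact band $2^{-j-2}\le s\le2^{-j+1}$. Euler schemes converge uniformly on bounded time intervals as their largest step tends to $0$. Hence there is $\delta_j>0$ such that, if $\chi'\le\delta_j$ on this band:

- each step from the band changes $s$ by at most $s/100$;
- an orbit starting with $0.95\cdot2^{-j}\le s\le2^{-j}$ follows its gradient line across $I_j$ closely enough to come within $1/j$ of every angle $\theta$ while in the band.

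Take for $\chi'$ a locally finite sum of bump functions, with positive coefficients decreasing fast enough as $s\to0$. We can meet all these bounds. We can also require that, for $2^{-j-1}\le s\le2^{-j}$, the function $P$ and its derivatives of order at most $j$ be bounded by $\operatorname{dist}(\cdot,K)^2$. Then $P$, extended by $0$ on $K$, is smooth and vanishes there with all its derivatives. Outside $K$ we have $dP=\chi'\,ds\ne0$, and outside $\mathcal O$ we have $\mathcal RP=\chi'(y)\,\mathcal Ry>0$. This proves 1.

A sequence as in 2 has $s\to0$, with relative steps eventually at most $1/100$. So it enters $[0.95\cdot2^{-j},2^{-j}]$ for every large $j$, and accumulates at every point $r\cos\theta$ of $K$. ∎

### 4.3 Realization of the potential

Let $E(a)=-\sum_ia_i\log a_i$. Fix a small $\varepsilon>0$, and set

$$L=\varepsilon^4,\qquad\Omega_L=\{\beta:|\log(\beta_i/\beta_l)|<L\text{ for all }i,l\}.$$

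All implied constants below are independent of $\varepsilon$.

Let $\psi$ be a smooth convex function which vanishes on $[1-\varepsilon^6,1+\varepsilon^6]$ and satisfies $\psi''\le1-\varepsilon^2$, with equality outside $[1-2\varepsilon^6,1+2\varepsilon^6]$. Put

$$R(\beta)=\beta_2\psi(\beta_1/\beta_2)+\beta_3\psi(\beta_2/\beta_3)+\beta_1\psi(\beta_3/\beta_1).$$

This term will cancel most of the curvature of the entropy away from $c$. It keeps the dataset small, so that runs cannot leave $\Omega_L$.

Apply Proposition 4 to an open neighborhood $\mathcal O\subset\Omega_L$ of $c$ on which $R=0$. Multiply $P$ by a small $\lambda$, so that its $C^3$ norm on the part of $\Pi$ corresponding to $\Omega_{3L}$ is at most $L$.

**Proposition 5.** *For small $\varepsilon$, there is a dataset as in Proposition 3 such that*

$$V=E-\log3+\varepsilon^5+P+R/\Lambda\quad\text{on }\Omega_L.\tag{10}$$

*Its means are not collinear, and the union of its supports has squared diameter $O(\varepsilon^5)$.*

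*Proof.* Let $G$ be $\Lambda$ times the right side of (10). It is homogeneous of degree $1$. We look for $\rho$ such that $G-H_\rho$ is linear on $\Omega_L$.

*Derivatives of $G$.* We have $\Lambda(E-\log3)=\beta_1\beta_2\beta_3M(\alpha)$, where

$$M(\alpha)=S^2\log(S/3)-S\sum_i\alpha_i\log\alpha_i.$$

At $\alpha=(1,1,1)$, the function $M$ and its gradient vanish, its mixed second derivatives equal $1$, and $\partial_{\alpha_1}\partial_{\alpha_2}\partial_{\alpha_3}M=2/3$. Moreover $\partial_{\beta_i}(\beta_iM)=(1-\alpha_i\partial_{\alpha_i})M$. At $\beta=(1,1,1)$, the mixed second derivatives of $\Lambda(E-\log3)$ therefore equal $1$, and its mixed third derivative equals $3-2/3$.

Each term of $R$ depends on two variables only. So at points of $\Omega_{3L}$ with one coordinate equal to $1$,

$$\partial_1\partial_2\partial_3G=\tfrac73+O(L),\qquad\partial_1\partial_2G=1-\psi''(\beta_1/\beta_2)+O(L),\tag{11}$$

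and the same holds after a cyclic permutation of the indices.

*Matching the third derivative.* Let $0\le\chi_0\le1$ be a smooth cut-off, homogeneous of degree $0$, equal to $1$ on $\Omega_{2L}$ and supported in $\Omega_{3L}$. By (11), the function $\rho_0=\chi_0\,\partial_1\partial_2\partial_3G$ is non-negative. Its mass is $O(L^2)$, and (8) gives $\partial_1\partial_2H_{\rho_0}=O(L)$ at the points considered in (11).

*Matching the second derivatives.* By (8), on $\Omega_{2L}$ the function $\partial_1\partial_2(G-H_{\rho_0})$ does not depend on $\beta_3$. Call it $\sigma(\beta_1,\beta_2)$. It is homogeneous of degree $-1$, and

$$\sigma(z,1)=1-\psi''(z)+O(\varepsilon^4)\qquad(|\log z|<2L).$$

This is positive, and its integral over the indicated range is $O(\varepsilon^2L+\varepsilon^6)=O(\varepsilon^6)$.

Let $0\le\chi_1\le1$ be a smooth cut-off equal to $1$ for $|\log z|\le L$ and supported in $|\log z|<2L$. Let $\varpi$ be a smooth probability density supported in $[1/4,1/2]$. Set

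$$\rho_3(\beta)=\chi_1(\beta_1/\beta_2)\,\sigma(\beta_1,\beta_2)\,\varpi(\beta_3/\beta_2)/\beta_2.$$

This function is non-negative, homogeneous of degree $-2$, and has mass $O(\varepsilon^6)$. By (8), $\partial_1\partial_2H_{\rho_3}=\sigma$ on $\Omega_L$. On the support of $\rho_3$, both $\beta_3/\beta_1$ and $\beta_3/\beta_2$ are below $2/3$. Hence $\partial_1\partial_3H_{\rho_3}=\partial_2\partial_3H_{\rho_3}=0$ on $\Omega_L$.

Define $\rho_1$ and $\rho_2$ in the same way, permuting the indices cyclically. Let $\rho=\rho_0+\rho_1+\rho_2+\rho_3$. It satisfies the conditions of Section 4.1, with $\tau=O(\varepsilon^6)$.

*Matching the linear part.* All mixed second derivatives of $G-H_\rho$ vanish on $\Omega_L$. By Euler's identity for homogeneous functions, so do the pure ones. Thus $G-H_\rho$ is linear on this convex cone.

At $(1,1,1)$ we have $\partial_iG=\varepsilon^5\partial_i\Lambda=3\varepsilon^5$ and $\partial_iH_\rho=O(\tau)$. So Proposition 3 gives $H=G$ on $\Omega_L$ as soon as the three numbers $|m_i-m_l|^2$ take prescribed values of the form $3\varepsilon^5+O(\varepsilon^6)$. A nearly equilateral triangle achieves this. The supports lie within $O(\varepsilon^3)$ of its vertices. ∎

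### 4.4 Proof of Theorem 3

Take the dataset of Proposition 5. Barycenters are unique because $\mu_3$ has a density. Let $a(n)\in\Pi$ be the normalized weights of a run, and let $\Phi=V-E$.

*The dynamics of the weights.* The function $V$ is concave, and it is smooth on $\Pi$ by Proposition 3. We have $V(b)\le b\cdot u_{n+1}$ for all $b\in\Pi$, with equality at $b=a(n)$. So $u_{n+1}$ is the gradient of $V$ at $a(n)$, up to a multiple of $(1,1,1)$. Since $a(n+1)$ is proportional to $e^{-u_{n+1}}$, we get

$$a(n+1)=T_\Phi(a(n)).$$

Up to a constant, $b\cdot u_{n+1}-E(b)$ is the Kullback–Leibler divergence $\mathrm{KL}(b\,\|\,a(n+1))$. Hence

$$\Phi(a(n))-\Phi(a(n+1))\ge\mathrm{KL}\big(a(n)\,\|\,a(n+1)\big).\tag{12}$$

For $n\ge1$, the measure $\hat x_n$ is supported in the convex hull of the three supports. Thus $u_n=O(\varepsilon^5)$, and $a(n)\in\Omega_{L/2}$. By (12), every limit point of $a(n)$ is fixed by $T_\Phi$, and so is a zero of $d\Phi$ in $\Omega_L$.

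*The weights approach $K$.* On $\Omega_L$ we have $\Phi=P+R/\Lambda$ up to a constant. Each term of $R/\Lambda$ has the form $\psi(z)Q$, where $z=\beta_i/\beta_l$ and $Q$ is a fixed smooth positive function on $\Pi$. Taylor expansion at $c$ gives $\mathcal Rz=z-1+O(L^2)$ and $\mathcal RQ=O(L)$.

Where $\psi(z)$ or $\psi'(z)$ is non-zero, we have $|z-1|\ge\varepsilon^6$, whereas $L^2=\varepsilon^8$. By convexity,

$$\psi'(z)\,\mathcal Rz\ge\tfrac12\psi'(z)(z-1)\ge\tfrac12\psi(z).$$

So $\mathcal R(R/\Lambda)\ge0$ for small $\varepsilon$, and $\mathcal R\Phi>0$ on $\Omega_L\setminus\mathcal O$. On $\mathcal O$ we have $d\Phi=dP$. The zeros of $d\Phi$ in $\Omega_L$ are therefore exactly the points of $K$, and $\operatorname{dist}(a(n),K)\to0$.

*The weights never enter $K$ from outside.* Suppose $T_\Phi(a)=b\in K$. Since $T_\Phi(b)=b$, the concave function $V$ has the same differential at $a$ and $b$. It is therefore affine on $[a,b]$. By (10), its Hessian at $b$ is that of $E$, which is negative definite. So $a=b$.

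It follows that a run with $a(0)\notin K$ stays outside $K$, approaches it, and eventually follows $T_P$. By Proposition 4, its normalized weights accumulate on all of $K$. The measures $\hat x_n$, $n\ge1$, are supported in a common compact set, so weak convergence would imply convergence in $W_2$, and hence convergence of the weights. Such a run therefore diverges. A run with $a(0)\in K$ is stationary.

*The initializations.* Suppose $\hat x_0=\mu_i$ and $a(0)\in K$. Then $a(1)=a(0)$, so $u_1=u_0+\gamma(1,1,1)$ for some $\gamma$. Minimality of $\hat x_1$ gives $\gamma\le0$, while $\gamma=W_2^2(\hat x_1,\mu_i)\ge0$. So $\hat x_1=\mu_i$. But the mean of $\hat x_1$ is $\sum_la_l(0)m_l$, an interior point of the triangle of the means. This contradiction proves assertion 1.

Translating $\nu$ by $v$ changes $W_2^2(\nu,\mu_i)-W_2^2(\nu,\mu_l)$ by $-2v\cdot(m_i-m_l)$. As the means are not collinear, $v\mapsto a(0)$ is a diffeomorphism from $\mathbb R^2$ onto $\Pi$. The preimage of $K$ is thus a compact smooth arc. The condition $a(0)\notin K$ is also open in $W_2$, which proves assertion 2. ∎

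## 5 Conclusion and perspectives

We have determined how far the convergence theorem of [16] extends. In its original form it holds exactly for the piecewise affine profiles, and for regular runs it holds exactly for the profiles which are strictly convex on no interval. With the Gaussian kernel, convergence fails even for the quadratic Wasserstein distance. These failures are exceptional: an arbitrarily small random perturbation of the masses and bandwidths, drawn once from a density, almost surely makes every regular run converge.

Our positive results give convergence to critical points, and do not say when these are local maxima. We also do not know whether the example of Section 4 has a counterpart for the distance $W_1$ in the plane, or with three smooth positive densities.
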